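# Simultaneously Attainable Rates for Online Quantile Regression with Varying Thresholds and Non-Identical Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study kernel quantile regression when the sampling marginals approach their limit at the rate $t^{-b}$ in the dual of a Hölder space and the approximation error is $O(\lambda^\gamma)$. For any family of such classes, with a target exponent for each, we give a necessary and sufficient condition for one estimator to meet all the targets. When the condition holds, a one-pass algorithm with varying thresholds meets them up to a factor $\sqrt{\log T}$. It follows that ignorance of $\gamma$ costs nothing in the exponent, while ignorance of $b$ has a polynomial cost, which we determine. For a single class, the exponent $\frac{\gamma}{1+\gamma}\min\{\frac25,\frac b2\}$ available from Jiang's theorem is raised to the optimal value $\frac{\gamma}{1+\gamma}\min\{1,2b\}$.

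**Keywords:** non-identical sampling, online learning, quantile regression, adaptation, minimax rates

**2010 MR Subject Classification:** 62G08; 62C20; 68T05

## 1 Introduction

Conditional quantiles describe the spread and the tails of a response as well as its center. They can be estimated by minimizing the pinball loss [2], and under a noise condition the excess loss controls the distance to the quantile function [3].

Online methods carry out this minimization one observation at a time. Hu, Xiang and Zhou [4] analyzed a regularized gradient method in a reproducing kernel Hilbert space (RKHS) whose loss has a shrinking insensitive zone. For i.i.d. samples, Lipschitz losses and approximation error $O(\lambda^\gamma)$, online kernel methods reach the exponent $\gamma/(1+\gamma)$; see Lin and Zhou [5]. Parameter-free kernel methods for i.i.d. data appear in [6]. Recent work on online quantile regression treats linear and additive models [7, 8].

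Smale and Zhou [9] and Hu and Zhou [10] allowed the marginal distribution to change with time and to converge in the dual of a Hölder space. Jiang [1] studied the algorithm of [4] in this model, with convergence rate $t^{-b}$. Even with parameters chosen from a knowledge of $\gamma$ and $b$, the exponent in [1, Theorem 2.6] is at most $\frac{\gamma}{1+\gamma}\min\{\frac25,\frac b2\}$. Other models of changing distributions are studied in [11–13].

In practice $\gamma$ and $b$ are unknown, and the first $T$ observations do not reveal how far the marginals will still move. We therefore ask which rates a single estimator can guarantee on many classes at once. Our main result, Theorem 2.5, answers this for every family of classes. To our knowledge, no such characterization was available. We also sharpen the bound of [1] for the unmodified algorithm (Theorem 2.7).

Several tools are borrowed. The upper bounds use projected online gradient descent [14], the martingale online-to-batch argument [15], Lepski's selection principle [16], and the last-iterate argument of Shamir and Zhang [17]. The lower bounds use Assouad's method and a two-class risk inequality in the spirit of Brown and Low [18]. Hiding labels in a large discrete set is familiar from Ben-David and Urner [19], and the fragility of predictors that rely on small features from Tsipras et al. [20].

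Section 2 gives the setting, the algorithms and the theorems. Section 3 proves the upper bounds. Section 4 constructs the examples that give the lower bounds.

## 2 Backgrounds and Algorithm

Let $(\mathcal X,d)$ be a separable metric space, and fix $0<s\le1$ and $0<\tau<1$. Let $K$ be a positive semidefinite kernel with RKHS $(\mathcal H_K,\|\cdot\|)$, and write $K_x=K(x,\cdot)$. As in [1, 9], we assume

$$0<\kappa:=\sup_x\|K_x\|<\infty,\qquad \|K_x-K_u\|\le\kappa_{2s}\,d(x,u)^s. \tag{2.1}$$

Thus $|f(x)|\le\kappa\|f\|$ and $|f(x)-f(u)|\le\kappa_{2s}\|f\|d(x,u)^s$ for $f\in\mathcal H_K$.

### 2.1 Online Quantile Regression Algorithm

For $\epsilon\ge0$, the insensitive pinball loss is

$$\psi^\epsilon_\tau(u)=\max\{(1-\tau)(u-\epsilon),\,-\tau(u+\epsilon),\,0\}.$$

It is convex and 1-Lipschitz, and $\psi_\tau=\psi_\tau^0$ is the ordinary pinball loss. The thresholds are $\epsilon_t=\epsilon_1t^{-\beta}$, with $\epsilon_1\ge0$ and $\beta>0$.

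**Definition 2.1** ([1, 4]) With step sizes $\eta_t>0$ and regularization parameters $\lambda_t>0$, set $f_1=0$ and

$$f_{t+1}=f_t-\eta_t\big\{(\psi_\tau^{\epsilon_t})'_-(f_t(x_t)-y_t)K_{x_t}+\lambda_tf_t\big\}. \tag{2.2}$$

### 2.2 Sampling with Non-Identical Distributions

A *problem* consists of conditional laws $\rho_x$ on $\mathbb R$, sampling marginals $\rho_{\mathcal X}^{(t)}$, and a limit marginal $\rho_{\mathcal X}$. The observations $z_t=(x_t,y_t)$ are independent, with $x_t\sim\rho^{(t)}_{\mathcal X}$ and $y_t\sim\rho_{x_t}$. Let $\rho$ be the joint law formed from $\rho_{\mathcal X}$ and $\rho_x$. We assume that $\int|y|\,d\rho<\infty$ and that each $\rho_x$ has a unique $\tau$-quantile $f_{\rho,\tau}(x)$. The distribution function of $\rho_x$ is denoted by $F_x$.

The norm of $C^s(\mathcal X)$ is the sum of the supremum norm and the $s$-Hölder seminorm. Fix $A\ge1$. For $b\in(0,\infty]$ and $\nu\in(0,1]$, consider the following conditions.

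**(A1)** $\|\rho^{(t)}_{\mathcal X}-\rho_{\mathcal X}\|_{(C^s(\mathcal X))^*}\le At^{-b}$ for all $t$. We set $t^{-\infty}=0$, so $b=\infty$ means i.i.d. sampling.

**(A2)** $\left|\int_0^a(F_x(y)-F_u(y))\,dy\right|\le A\{d(x,u)^{\nu s}+|a|\,d(x,u)^s\}$ for all $x,u\in\mathcal X$ and $a\in\mathbb R$.

Hu and Zhou [10] assume $\|\rho_x-\rho_u\|_{(C^s)^*}=O(d(x,u)^s)$. This implies (A2) with $\nu=1$ and a suitable $A$, because $y\mapsto\psi_\tau(a-y)-\psi_\tau(-y)$ has $C^s$ norm at most $1+3|a|$.

Continuity in $x$ is not among the printed hypotheses of [1], but Lemma 3.2 there needs it. Example 4.1 below shows that without it no estimator is consistent. We therefore compare with [1] at $\nu=1$.

### 2.3 Learning Errors

Write $\mathcal E(f)=\int\psi_\tau(f(x)-y)\,d\rho$, and let $\mathcal R(f)=\mathcal E(f)-\mathcal E(f_{\rho,\tau})$ be the excess generalization error. For $\gamma\in(0,1)$ and a fixed $\sigma\in[0,1]$, we use three more conditions.

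**(A3)** $\mathcal D(\lambda):=\inf_{f\in\mathcal H_K}\{\mathcal R(f)+\frac\lambda2\|f\|^2\}\le A\lambda^\gamma$ for all $\lambda>0$.

**(A4)** $F_x(y')-F_x(y)\le A(y'-y)^\sigma$ for all $x$ and all $y<y'$.

**(A5)** $|f_{\rho,\tau}(x)|\le A$ for all $x$.

Condition (A4) is assumed in [1] with $\sigma=s$. It is vacuous for $\sigma=0$.

**Definition 2.2** A *type* is a triple $\omega=(\gamma,b,\nu)$, and $\mathcal P_\omega$ is the class of problems satisfying (A1)–(A5). Put

$$k=\frac{1-\gamma}{2\gamma},\qquad \theta^*=\min\Big\{\frac{\gamma}{1+\gamma},\ \frac{2b\gamma}{1+\gamma},\ \nu b\Big\}=\min\Big\{\frac{\min\{1/2,b\}}{1+k},\ \nu b\Big\}. \tag{2.3}$$

For an estimator $\hat f_T$ based on $z_1,\dots,z_T$, possibly randomized, let $W_T(\omega)=\sup_{\mathcal P_\omega}\mathbb E\,\mathcal R(\hat f_T)$.

**Definition 2.3** A *list of targets* is a nonempty, possibly infinite, family $(\omega_i,\theta_i)_{i\in I}$ of types and exponents $\theta_i>0$. Let $b_i,k_i,\theta_i^*$ be the quantities belonging to $\omega_i$. The list is *compatible* if, for all $i,j\in I$,

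$$\theta_i\le\theta_i^*, \tag{C1}$$

$$\theta_i>\theta_j^*\quad\Longrightarrow\quad\theta_j+k_i\theta_i\le b_j. \tag{C2}$$

Condition (C2) has the following meaning. To reach accuracy $T^{-\theta_i}$ on class $i$, an estimator must be willing to use functions of norm $T^{k_i\theta_i}$. If $\theta_i>\theta_j^*$, a problem of class $j$ can imitate the data that call for such a function. The remaining drift then costs $T^{k_i\theta_i-b_j}$.

The next algorithm runs $O(\log T)$ copies of (2.2), with the regularization term replaced by a projection, and selects one of them.

**Definition 2.4** Let a compatible list be given. For $n=2,4,8,\dots$, *epoch $n$* consists of the times $n\le t<2n$. Let $\mathcal G_n$ be the set of $R\in\{1,2,4,\dots\}$ such that $R\le2n^{k_i\theta_i}$ for some $i$. For $R\in\mathcal G_n$ put

$$\Phi_n(R)=\inf\{n^{-\theta_i}:\ i\in I,\ R\le2n^{k_i\theta_i}\},\qquad\zeta_n=\kappa\sqrt{\log(2n)}.$$

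Let $\Pi_R$ be the projection onto $\{\|f\|\le R\}$. For each $R\in\mathcal G_n$, start from $f^R_n=0$ and compute

$$f^R_{t+1}=\Pi_R\Big(f^R_t-\frac{R}{\kappa\sqrt n}(\psi_\tau^{\epsilon_t})'_-(f_t^R(x_t)-y_t)K_{x_t}\Big),\qquad L_R=\frac1n\sum_{t=n}^{2n-1}\psi_\tau^{\epsilon_t}(f^R_t(x_t)-y_t).$$

Let $\hat R$ be the smallest $R\in\mathcal G_n$ such that

$$L_R\le L_{R'}+11\zeta_n\Phi_n(R')\quad\text{for all }R'\in\mathcal G_n\text{ with }R'\ge R. \tag{2.4}$$

The output of the epoch is $\frac1n\sum_{t=n}^{2n-1}f_t^{\hat R}$. The estimator $\hat f_T$ is the output of the last epoch completed by time $T$, or $0$ if there is none.

By (C1), $(1+k_i)\theta_i\le\frac12$. Hence

$$R/\sqrt n\le2\Phi_n(R)\le2\qquad(R\in\mathcal G_n). \tag{2.5}$$

So $\mathcal G_n$ has $O(\log n)$ elements. Its largest element satisfies (2.4), so $\hat R$ is well defined.

**Theorem 2.5** Let $(\omega_i,\theta_i)_{i\in I}$ be a list of targets.

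(a) Suppose that the list is compatible and $(1+\sigma)\beta\ge\sup_i\theta_i$; the choice $\beta=\frac12$ always qualifies. Then, for every $(\mathcal X,K)$ satisfying (2.1), the estimator of Definition 2.4 satisfies

$$W_T(\omega_j)\le C_j\,T^{-\theta_j}\sqrt{\log T}\qquad\text{for all }j\in I,\ T\ge2,$$

with $C_j$ independent of $T$.

(b) There is a pair $(\mathcal X_*,K_*)$ satisfying (2.1), and depending only on $s$, with the following property. If any estimator, online or not, satisfies $W_T(\omega_j)\le T^{-\theta_j+o(1)}$ for each $j\in I$, then the list is compatible. Moreover, every estimator satisfies $W_T(\omega)\ge cT^{-\theta^*}$ for all $\omega$ and $T$, where $c>0$ depends only on $\tau$.

Part (b) limits guarantees that hold on every input space, as that of [1] does. It does not exclude faster rates on a particular low-dimensional domain. We do not claim that the logarithmic factors in this paper are necessary.

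**Corollary 2.6**

(i) Fix $\bar b\in(0,\frac12]$. One online estimator attains the optimal exponent $\theta^*$ on all types with $\min\{b,\frac12\}=\bar b$, without knowing $\gamma$, $\nu$ or $A$.

(ii) Fix $\gamma$, $\nu=1$ and $0<\theta\le\frac\gamma{1+\gamma}$. One online estimator attains the exponent $\min\{\theta,b-k\theta\}$ for all $b\in(k\theta,\infty]$.

(iii) In the setting of (ii), on $(\mathcal X_*,K_*)$, consider any estimator that attains the exponent $\theta$ for $b=\infty$. If $k\theta<b<(1+k)\theta$, its exponent is at most $b-k\theta$, which is strictly less than $\theta^*$. If $b<k\theta$, then $\liminf_TW_T(\gamma,b,1)>0$.

In particular, on this space no estimator has a polynomial worst-case rate for every $b>0$.

When the type is known, the original recursion already reaches the optimal exponent.

**Theorem 2.7** Assume (2.1) and (A1)–(A4). In (2.2) take $\eta_t=\eta_1t^{-\alpha}$ and $\lambda_t=\lambda_1t^{-p}$, where $\alpha>0$, $0<p<2b$, $\alpha+p\le1$ and $\eta_1\lambda_1\le1$. Put

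$$\theta=\min\{p\gamma,\ \alpha,\ (1+\sigma)\beta,\ 2b-p,\ \nu b\}.$$

Then there is a constant $C$, independent of $T$, such that for $T\ge2$,

$$\mathbb E\,\mathcal R(f_{T+1})\le CT^{-\theta}\log T,\qquad\mathbb E\,\mathcal R\Big(\frac1T\sum_{t=1}^Tf_t\Big)\le CT^{-\theta}.$$

The choice $p=\frac{\min\{1,2b\}}{1+\gamma}$, $\alpha=1-p$, $\beta\ge\frac{\theta^*}{1+\sigma}$ gives $\theta=\theta^*$.

For comparison, the exponent $e$ in [1, (2.12)–(2.13)] satisfies

$$e\le p\gamma,\qquad2e\le\alpha-p,\qquad2e\le2+p\gamma-3p-2\alpha,\qquad2e\le b-2p.$$

Eliminating $\alpha$ and $p$ gives $e\le\frac\gamma{1+\gamma}\min\{\frac25,\frac b2\}$. For $\nu=1$, the exponent $\theta^*$ is between $5/2$ and $4$ times this bound.

**Table 1** Exponents for $\gamma=\frac12$ and $\nu=1$

| $b$ | $1/8$ | $1/4$ | $1/3$ | $1/2$ | $\infty$ |
|---|---|---|---|---|---|
| [1], best tuning (at most) | $1/48$ | $1/24$ | $1/18$ | $1/12$ | $2/15$ |
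| Optimal when $b$ is known | $1/12$ | $1/6$ | $2/9$ | $1/3$ | $1/3$ |
| Optimal among estimators that are optimal at $b=\infty$ | none | $1/12$ | $1/6$ | $1/3$ | $1/3$ |

The bounds transfer to norms under the noise condition of [3]. Let $0<\varphi\le\infty$, $\xi>1$ and $r=\varphi\xi/(\varphi+1)$, with $r=\xi$ if $\varphi=\infty$. The condition asks for functions $b_\tau>0$ and $0<w_\tau\le2A$ on $\mathcal X$ with two properties:

- $(b_\tau w_\tau^{\xi-1})^{-1}\in L^\varphi_{\rho_{\mathcal X}}$;
- for $0<w\le w_\tau(x)$, both open intervals of length $w$ adjacent to $f_{\rho,\tau}(x)$ have $\rho_x$-measure at least $b_\tau(x)w^{\xi-1}$.

**Corollary 2.8** Assume this condition and (A5), and let $[f]$ be $f$ truncated to $[-A,A]$. Then every estimator $f$ satisfies

$$\mathbb E\|[f]-f_{\rho,\tau}\|_{L^r_{\rho_{\mathcal X}}}\le C\,(\mathbb E\,\mathcal R(f))^{1/\xi},$$

where $C$ depends only on $A$ and the noise condition. So each exponent $\theta$ in Theorems 2.5(a) and 2.7 gives the exponent $\theta/\xi$ in $L^r_{\rho_{\mathcal X}}$.

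## 3 Error Decomposition and Technical Estimates

Constants $C$ may depend on $A,\tau,\kappa,\kappa_{2s}$, the exponents and the tuning constants. They do not depend on time or on the particular problem. Put $\tau_*=\min\{\tau,1-\tau\}$ and

$$\Lambda_x(a)=\int\{\psi_\tau(a-y)-\psi_\tau(-y)\}\,d\rho_x(y)=\int_0^a(F_x(y)-\tau)\,dy.$$

The function $\ell_x(a)=\Lambda_x(a)-\Lambda_x(f_{\rho,\tau}(x))$ is nonnegative, convex and 1-Lipschitz, and $\mathcal R(f)=\int\ell_x(f(x))\,d\rho_{\mathcal X}$.

For every $R\ge1$ there is $g_R\in\mathcal H_K$ with

$$\|g_R\|\le R,\qquad\mathcal R(g_R)\le CR^{-1/k}. \tag{3.1}$$

To see this, choose $\lambda$ with $4A\lambda^{\gamma-1}=R^2$, and use (A3) to find $g_R$ with $\mathcal R(g_R)+\frac\lambda2\|g_R\|^2\le2A\lambda^\gamma$.

### 3.1 Errors Caused by Thresholds and Non-Identical Sampling

Define $\ell^\epsilon_x(a)=(1-\tau)\ell_x(a-\epsilon)+\tau\ell_x(a+\epsilon)$.

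**Lemma 3.1** For $a,a'\in\mathbb R$, $\epsilon\ge0$ and $q\in[0,1]$:

(i) $\int\{\psi^\epsilon_\tau(a-y)-\psi^\epsilon_\tau(a'-y)\}\,d\rho_x=\ell_x^\epsilon(a)-\ell^\epsilon_x(a')$;

(ii) $2\tau_*\ell_x(a)\le\ell^\epsilon_x(a)\le2\ell_x(a)+2A\epsilon^{1+\sigma}$;

(iii) $\ell_x^{q\epsilon}(a)\le\big(1+\frac{1-q}{2\tau_*}\big)\ell_x^\epsilon(a)$.

**Proof** Checking the ranges $u>\epsilon$, $|u|\le\epsilon$ and $u<-\epsilon$ gives

$$\psi^\epsilon_\tau(u)=(1-\tau)\psi_\tau(u-\epsilon)+\tau\psi_\tau(u+\epsilon)-2\tau(1-\tau)\epsilon,$$

which implies (i). Next let $S=\ell_x(a-\epsilon)+\ell_x(a+\epsilon)$. Then $\tau_*S\le\ell^\epsilon_x(a)\le S$, and by (A4),

$$0\le S-2\ell_x(a)=\int_0^\epsilon\{F_x(a+y)-F_x(a-y)\}\,dy\le2A\epsilon^{1+\sigma}.$$

This proves (ii). Convexity in $\epsilon$ gives $\ell_x^{q\epsilon}\le q\ell_x^\epsilon+(1-q)\ell_x$, and (iii) now follows from (ii). ∎

Set

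$$\mathcal R_t(f)=\int\ell_x^{\epsilon_t}(f(x))\,d\rho_{\mathcal X},\qquad\widetilde{\mathcal R}_t(f)=\int\ell_x^{\epsilon_t}(f(x))\,d\rho^{(t)}_{\mathcal X},$$

$$\Delta_t(f)=\int\{\ell_x^{\epsilon_t}(f(x))-\ell_x(0)\}\,d(\rho^{(t)}_{\mathcal X}-\rho_{\mathcal X}).$$

**Lemma 3.2** Under (A1) and (A2), every $f\in\mathcal H_K$ satisfies

$$|\Delta_t(f)|\le C(t^{-\nu b}+t^{-b}\|f\|).$$

If (A5) also holds, the same bound holds for $|\widetilde{\mathcal R}_t(f)-\mathcal R_t(f)|$.

**Proof** We may assume $\delta:=t^{-b}>0$. Suppose that a function $\phi$ satisfies

$$\|\phi\|_\infty\le B,\qquad|\phi(x)-\phi(u)|\le Ad(x,u)^{\nu s}+Bd(x,u)^s. \tag{3.2}$$

Since $v^\nu\le\delta^\nu+\delta^{\nu-1}v$ for $v\ge0$, the increment in (3.2) is at most $A\delta^\nu+B'd(x,u)^s$, where $B'=B+A\delta^{\nu-1}$. The function

$$\tilde\phi(x)=\inf_u\{\phi(u)+B'd(x,u)^s\}$$

therefore satisfies $0\le\phi-\tilde\phi\le A\delta^\nu$ and $\|\tilde\phi\|_{C^s}\le B+B'$. By (A1),

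$$\Big|\int\phi\,d(\rho^{(t)}_{\mathcal X}-\rho_{\mathcal X})\Big|\le A\delta^\nu+A\delta(B+B')\le C(\delta^\nu+B\delta).$$

The integrand of $\Delta_t(f)$ equals $(1-\tau)\Lambda_x(f(x)-\epsilon_t)+\tau\Lambda_x(f(x)+\epsilon_t)$. By (2.1) and (A2), it satisfies (3.2) with $B=C(1+\|f\|)$. This proves the first claim.

Under (A5), the function $\ell_x(0)=-\min_{|a|\le A}\Lambda_x(a)$ satisfies (3.2) with $B=A^2$. This proves the second claim. ∎

### 3.2 One-Step Analysis

Let $J_t(f)=\mathcal R_t(f)+\frac{\lambda_t}2\|f\|^2$.

**Lemma 3.3** Under the assumptions of Theorem 2.7, let $g\in\mathcal H_K$ depend only on $z_1,\dots,z_{t-1}$. Then

$$\begin{aligned}\mathbb E_{z_t}\|f_{t+1}-g\|^2\le{}&(1-\eta_t\lambda_t)\|f_t-g\|^2+2\eta_t\{J_t(g)-J_t(f_t)\}\\&+C\eta_t\{t^{-\theta}+t^{-b}(\|f_t\|+\|g\|)\}.\end{aligned}\tag{3.3}$$

**Proof** As in [1], the inequality $\|f_{t+1}\|\le(1-\eta_t\lambda_t)\|f_t\|+\eta_t\kappa$ gives $\|f_t\|\le\kappa/\lambda_t$ by induction. Hence the expression $G_t$ in braces in (2.2) has norm at most $2\kappa$, and

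$$\|f_{t+1}-g\|^2\le\|f_t-g\|^2+2\eta_t\langle g-f_t,G_t\rangle+4\kappa^2\eta_t^2.$$

By convexity and the reproducing property,

$$\langle g-f_t,G_t\rangle\le\psi^{\epsilon_t}_\tau(g(x_t)-y_t)-\psi_\tau^{\epsilon_t}(f_t(x_t)-y_t)+\tfrac{\lambda_t}2\big(\|g\|^2-\|f_t\|^2-\|f_t-g\|^2\big).$$

By Lemma 3.1(i), the difference of losses has conditional mean $\mathcal R_t(g)-\mathcal R_t(f_t)+\Delta_t(g)-\Delta_t(f_t)$. Now apply Lemma 3.2 and $\theta\le\min\{\alpha,\nu b\}$. ∎

For Definition 2.4, the same expansion gives the regret bound of [14]. If $\|g\|\le R$, the projection does not increase the distance to $g$. Summing over the epoch with $\eta=R/(\kappa\sqrt n)$ yields

$$L_R-\frac1n\sum_{t=n}^{2n-1}\psi_\tau^{\epsilon_t}(g(x_t)-y_t)\le\frac{R^2}{2\eta n}+\frac{\eta\kappa^2}2=\frac{\kappa R}{\sqrt n}. \tag{3.4}$$

### 3.3 Bounding the Sample Error

For a sequence $u=(u_t)_{n\le t<2n}$ in $\mathcal H_K$, put

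$$L(u)=\frac1n\sum_t\psi^{\epsilon_t}_\tau(u_t(x_t)-y_t),\qquad V(u)=\frac1n\sum_t\widetilde{\mathcal R}_t(u_t).$$

A single function is regarded as a constant sequence. Note that $V(u)\ge0$ however large $u$ is. This lets us control the selected radius without paying for the drift at the larger radii with which it is compared.

**Proposition 3.4** Under the assumptions of Theorem 2.5(a), fix $j\in I$. There is $n_0$ such that, for $n\ge n_0$ and every problem in $\mathcal P_{\omega_j}$, with probability at least $1-1/n$,

$$V(f^{\hat R})\le C\zeta_nn^{-\theta_j}\qquad\text{and}\qquad n^{-b_j}\hat R\le2n^{-\theta_j}.$$

**Proof** We drop the index $j$, and write $\zeta=\zeta_n$ and $\Phi=\Phi_n$. The function $\Phi$ is nondecreasing.

*Step 1: comparison functions.* Let $g$ and $g^*$ be the functions (3.1) for the radii $n^{k\theta}$ and $n^{k\theta^*}$. Put $\theta'=\min\{\theta^*,(1+\sigma)\beta\}$. We have $\theta\le\theta'$, $(1+k)\theta^*\le b$ and $\theta^*\le\nu b$. Lemmas 3.1(ii) and 3.2 therefore give

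$$V(g)\le Cn^{-\theta},\qquad V(g^*)\le Cn^{-\theta'}. \tag{3.5}$$

*Step 2: concentration.* Suppose that $u_t$ depends only on $z_1,\dots,z_{t-1}$ and $\|u_t\|\le R$. The variables $\psi_\tau^{\epsilon_t}(u_t(x_t)-y_t)-\psi^{\epsilon_t}_\tau(-y_t)$ lie in $[-\kappa R,\kappa R]$ and have conditional means $\widetilde{\mathcal R}_t(u_t)-\widetilde{\mathcal R}_t(0)$. With $Z=L(0)-V(0)$, the Azuma–Hoeffding inequality gives

$$\mathbb P\big\{|L(u)-V(u)-Z|>2\zeta R/\sqrt n\big\}\le2(2n)^{-2}.$$

Apply this to $g$ and $g^*$, with $R$ equal to their norms, and to the at most $2\sqrt n$ sequences $f^R$. For large $n$, all these bounds hold together with probability at least $1-1/n$. We work on this event.

By (2.5), (3.4) and $\kappa\le\zeta$, every $R\in\mathcal G_n$ satisfies

$$0\le V(f^R)\le L_R-Z+4\zeta\Phi(R), \tag{3.6}$$

$$L_R-Z\le V(u)+6\zeta\Phi(R)\qquad\text{if }u\in\{g,g^*\}\text{ and }\|u\|\le R. \tag{3.7}$$

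*Step 3: the consequence of a rejection.* If $\hat R\ge2$, then $\hat R/2$ belongs to $\mathcal G_n$ and violates (2.4) for some $R'\ge\hat R$. Let $u\in\{g,g^*\}$ have norm at most $\hat R/2$. Using (3.7) at $\hat R/2$ and (3.6) at $R'$, we get

$$11\zeta\Phi(R')<L_{\hat R/2}-L_{R'}\le V(u)+10\zeta\Phi(R').$$

Hence

$$\zeta\Phi(\hat R)<V(u). \tag{3.8}$$

*Step 4: the first assertion.* Let $R_0$ be the power of two in $[n^{k\theta},2n^{k\theta})$. Then $R_0\in\mathcal G_n$, $\|g\|\le R_0$ and $\Phi(R_0)\le n^{-\theta}$. If $\hat R\le R_0$, then (3.6), (2.4) and (3.7) give

$$V(f^{\hat R})\le L_{R_0}-Z+15\zeta\Phi(R_0)\le V(g)+21\zeta n^{-\theta}.$$

If $\hat R>R_0$, then (3.8) applies to $g$, and

$$V(f^{\hat R})\le V(g)+10\zeta\Phi(\hat R)\le11V(g).$$

In both cases the assertion follows from (3.5).

*Step 5: the second assertion.* If $\hat R\le2n^{k\theta^*}$, then $n^{-b}\hat R\le2n^{-\theta^*}\le2n^{-\theta}$.

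Otherwise (3.8) applies to $g^*$. Since $\zeta_n\to\infty$, (3.5) gives $\Phi(\hat R)<n^{-\theta'}$ for large $n$. By the definition of $\Phi$, there is $i\in I$ with $\hat R\le2n^{k_i\theta_i}$ and $\theta_i>\theta'$. Since $\theta_i\le(1+\sigma)\beta$, this forces $\theta_i>\theta^*$. Condition (C2) now gives

$$n^{-b}\hat R\le2n^{k_i\theta_i-b}\le2n^{-\theta}.\qquad∎$$

We turn to the recursion (2.2), and write $a_t=\mathbb EJ_t(f_t)\ge0$.

**Proposition 3.5** Under the assumptions of Theorem 2.7,

$$\sum_{t=m}^{2m}a_t\le Cm^{1-\theta}\quad(m\ge1),\qquad a_n\le Cn^{-\theta}\log n\quad(n\ge2).$$

**Proof** *Step 1: norms of the iterates.* Let $h_n$ be the function (3.1) for the radius $n^{p(1-\gamma)/2}$. Then $\mathcal R(h_n)\le Cn^{-\theta}$ and $\|h_n\|^2\le n^{p-\theta}$.

Let $t\le n$. Since $\theta<p$, we have $t^{-\theta}\le C\lambda_tn^{p-\theta}$, and so $J_t(h_n)\le C\lambda_tn^{p-\theta}$ by Lemma 3.1(ii). Apply (3.3) with $g=h_n$. For $f=f_t$ and $f=h_n$, use

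$$Ct^{-b}\|f\|\le\lambda_t\|f\|^2+C't^{p-2b}\le\lambda_t\|f\|^2+C't^{-\theta}.$$

The term $\lambda_t\|f_t\|^2$ is absorbed by $2J_t(f_t)$. Thus $D_t=\mathbb E\|f_t-h_n\|^2$ satisfies

$$D_{t+1}\le(1-\eta_t\lambda_t)D_t+C\eta_t\lambda_tn^{p-\theta},\qquad D_1\le n^{p-\theta}.$$

By induction $D_n\le Cn^{p-\theta}$. Since $\theta\le2b-p$, it follows that

$$\mathbb E\|f_n\|^2\le Cn^{p-\theta},\qquad n^{-b}(\mathbb E\|f_n\|+\|h_n\|)\le Cn^{-\theta}.$$

*Step 2: blocks.* Let $m\le n\le2m$ and $g\in\{h_m,f_m\}$. Summing (3.3) and using Step 1 gives

$$\sum_{t=m}^n\eta_ta_t\le\tfrac12\mathbb E\|f_m-g\|^2+\sum_{t=m}^n\eta_t\{\mathbb EJ_t(g)+Cm^{-\theta}\}. \tag{3.9}$$

Take $g=h_m$ and $n=2m$. Here $J_t(h_m)\le Cm^{-\theta}$, so

$$\sum_{t=m}^{2m}a_t\le C(m^{\alpha+p-\theta}+m^{1-\theta})\le Cm^{1-\theta}.$$

*Step 3: the last iterate.* We adapt [17] to a changing objective. Fix $n$. For $m_0:=\lceil n/2\rceil\le m\le n$, let $S_m$ be the mean of $a_m,\dots,a_n$. Step 2 gives $S_{m_0}\le Cn^{-\theta}$.

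Let $m\le t\le n$. Lemma 3.1(iii) with $q=(m/t)^\beta$, together with $\lambda_t\le\lambda_m$, gives $J_t\le(1+C\frac{n-m}n)J_m$. Also $\eta_n\le\eta_t\le(1+C\frac{n-m}n)\eta_n$. So (3.9) with $g=f_m$ yields

$$S_m\le\Big(1+C_1\frac{n-m}n\Big)a_m+C_1n^{-\theta},$$

and therefore $a_m\ge(1-C_1\frac{n-m}n)S_m-C_1n^{-\theta}$.

For $m<n$, substitute this into $(n-m)S_{m+1}=(n-m+1)S_m-a_m$ to get

$$S_{m+1}\le\Big(1+\frac{C_1}n\Big)S_m+\frac{C_1n^{-\theta}}{n-m}.$$

Iterating gives $a_n=S_n\le e^{C_1}\{S_{m_0}+C_1n^{-\theta}(1+\log n)\}$. ∎

### 3.4 Estimating Total Error

**Proof of Theorem 2.5(a)** For $T\ge3$, the last completed epoch has $T/4<n\le T$. Convexity and Lemmas 3.1(ii) and 3.2 give

$$2\tau_*\mathcal R(\hat f_T)\le\frac1n\sum_{t=n}^{2n-1}\mathcal R_t(f^{\hat R}_t)\le V(f^{\hat R})+C(n^{-\nu_jb_j}+n^{-b_j}\hat R).$$

On the event of Proposition 3.4, the right side is at most $C\zeta_nn^{-\theta_j}$.

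In all cases $\mathcal R(\hat f_T)\le\mathcal R(0)+\kappa\hat R\le A+2\kappa\sqrt n$. So the complementary event contributes $O(n^{-1/2})$ to the expectation, and $\theta_j\le\frac12$. The finitely many remaining values of $T$ are absorbed into $C_j$. ∎

**Proof of Theorem 2.7** Lemma 3.1(ii) gives $2\tau_*\mathbb E\,\mathcal R(f_t)\le a_t$. The bound for $f_{T+1}$ thus follows from Proposition 3.5. Since $\theta<1$, summing over dyadic blocks gives $\sum_{t\le T}a_t\le CT^{1-\theta}$, and convexity gives the bound for the average. For the stated parameters, both $\alpha$ and $2b-p$ are at least $p\gamma$, and $\min\{p\gamma,\nu b\}=\theta^*$. ∎

**Proof of Corollary 2.8** This is the argument of [3]. Put $\Gamma=b_\tau w_\tau^{\xi-1}$ and $e=|[f]-f_{\rho,\tau}|\le2A$. For $0<y\le2A$,

$$|F_x(f_{\rho,\tau}(x)\pm y)-\tau|\ge b_\tau\min\{y,w_\tau\}^{\xi-1}\ge\Gamma\,(y/2A)^{\xi-1}.$$

Truncation does not increase $\ell_x$. Integrating in $y$ therefore gives $\Gamma e^\xi\le\xi(2A)^{\xi-1}\ell_x(f(x))$. Hölder's inequality gives $\|e\|_{L^r}^\xi\le\|\Gamma^{-1}\|_{L^\varphi}\int\Gamma e^\xi\,d\rho_{\mathcal X}$, and Jensen's inequality finishes the proof. ∎

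## 4 Examples and Lower Bounds

Put $c_0=\tau_*/4$. For $q\in[0,1]$ and $h\in(0,1]$, let $\mu_{q,h}$ be the law on $[-2,3]$ whose distribution function $F_{q,h}$ is continuous, equals $\tau+c_0h(y-q)$ on $[-1,2]$, and is affine on $[-2,-1]$ and on $[2,3]$. Its unique $\tau$-quantile is $q$ and its density is at most 1. So (A4) and (A5) hold for all problems built from these laws. We use three further properties.

**(P1)** Predicting $0$ has excess loss $c_0hq^2/2\le hq$. Call a prediction $a$ *wrong* if $q=0$ and $a>\frac12$, or if $q=1$ and $a\le\frac12$. A wrong prediction has excess loss at least $c_0h/8$.

**(P2)** $\int|F_{q,h}-F_{q',h}|\,dy=4c_0h|q-q'|\le h|q-q'|$.

**(P3)** The densities of $\mu_{0,h}$ and $\mu_{1,h}$ differ only on the two outer intervals. There they are at least $2c_0$ and differ by $c_0h$. So the $\chi^2$ divergence, and hence the Kullback–Leibler divergence, is at most $c_0h^2\le h^2/8$.

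**Example 4.1** Let $\mathcal X=[0,1]$ and $K\equiv1$. Let $\rho_{\mathcal X}$ and $\rho^{(t)}_{\mathcal X}$ be the point masses at $0$ and $t^{-b/s}$, where $b<\infty$. Let $\rho_x=\mu_{0,1}$ for $x>0$, and let $\rho_0$ be either $\mu_{0,1}$ or $\mu_{1,1}$.

Both problems satisfy every condition except (A2), and their data have the same law. Any prediction at $0$ is wrong for one of them, so no estimator is consistent for both.

Now let $\mathcal X_*=\mathbb N\times[-1,1]$. With $w_\pm=\max\{\pm w,0\}$, define

$$d((l,w),(l',w'))=\mathbf 1_{l\ne l'}+|w-w'|,$$

$$K_*((l,w),(l',w'))=\mathbf 1_{l=l'}+(w_+w'_+)^s+(w_-w'_-)^s.$$

Then (2.1) holds with $\kappa=\sqrt2$ and $\kappa_{2s}=2$. The function $(l,w)\mapsto a_l+a_+w_+^s+a_-w_-^s$ has squared norm at most $\sum_la_l^2+a_+^2+a_-^2$. Three observations will verify (A1)–(A3) with $A=1$.

**(V1)** Moving mass $m$ through a distance $v$ changes a measure by at most $mv^s$ in $(C^s)^*$. Suppose $\rho_{\mathcal X}^{(t)}=\rho_{\mathcal X}$ for $t>T$. Then (A1) holds as soon as the distance is at most $T^{-b}$ for $t\le T$. All the examples below have this form.

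**(V2)** Condition (A2) is automatic when $l\ne l'$, since its left side is at most $|a|$. On a fiber $\{l\}\times[-1,1]$, it holds if the conditional law is constant. It also holds for the *ramp*

$$\rho_{(l,w)}=\mu_{q(w),h},\qquad q(w)=\big(1-|w-w_0|\,\delta^{-1/s}\big)_+, \tag{4.1}$$

provided $h\le\delta^\nu$. Indeed, by (P2) the left side of (A2) is at most $h\min\{1,|w-w'|\delta^{-1/s}\}\le|w-w'|^{\nu s}$.

**(V3)** Suppose that $\mathcal R(0)\le\varepsilon$, and that $f_{\rho,\tau}$ agrees $\rho_{\mathcal X}$-a.e. with a function of squared norm at most $2\varepsilon^{-2k}$. Then (A3) holds, because

$$\mathcal D(\lambda)\le\min\{\varepsilon,\lambda\varepsilon^{-2k}\}\le\varepsilon^{1-\gamma}(\lambda\varepsilon^{-2k})^\gamma=\lambda^\gamma.$$

The next inequality is the source of condition (C2).

**Proposition 4.2** Let $\omega=(\gamma,b,\nu)$ and $\omega'=(\gamma',b',\nu')$ be types with $b'<\infty$, let $k,k'$ be given by (2.3), and put $\delta=T^{-b'}$. Let $\varepsilon\in(0,1]$ satisfy $\varepsilon^{1+k}\le\delta$ and at least one of

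$$\text{(a)}\quad\varepsilon^{1+k'}\le\delta,\qquad\qquad\text{(b)}\quad\varepsilon\le\delta^{\nu'}.$$

Then every estimator on $(\mathcal X_*,K_*)$ satisfies

$$W_T(\omega)\ge\frac{c_0}{128}\,\varepsilon\qquad\text{or}\qquad W_T(\omega')\ge\frac{c_0}{128}\min\{1,\delta\varepsilon^{-k}\}.$$

**Proof** Put $w_0=\varepsilon^{k/s}$, $M=\min\{1,\delta\varepsilon^{-k}\}$ and $N=(T+1)^2$. Choose a case that holds, and let $(m,h)=(\varepsilon,1)$ in case (a) and $(m,h)=(1,\varepsilon)$ in case (b). To each partition of $\{1,\dots,3N\}$ into sets $B_1,B_2,B_3$ of size $N$ we attach two problems.

*The problem $P$.* Sampling is i.i.d. The marginal puts mass $m/4$ uniformly on $B_1\times\{w_0\}$, mass $M/4$ uniformly on $B_2\times\{0\}$, and the rest uniformly on $B_3\times\{0\}$. The conditional law is $\mu_{1,h}$ for $l\in B_1$ and $\mu_{0,1}$ otherwise.

Here $\mathcal R(0)\le mh=\varepsilon$ and $f_{\rho,\tau}=\varepsilon^{-k}w_+^s$ a.e. So $P\in\mathcal P_\omega$.

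*The problem $Q$.* For $t\le T$, the sampling marginal is that of $P$. The limit marginal is obtained from it by two moves. The mass on $B_2\times\{0\}$ moves to $B_2\times\{w_0\}$, at cost $M\varepsilon^k/4\le\delta/4$. The mass on $B_1\times\{w_0\}$ moves to $B_1\times\{w_1\}$, as follows.

- In case (a), take $w_1=-\varepsilon^{k'/s}$ and keep the conditional laws of $P$. The cost is at most $\frac\varepsilon4(\varepsilon^k+\varepsilon^{k'})\le\delta/2$. Under the limit marginal, $\mathcal R(0)\le\varepsilon$ and $f_{\rho,\tau}=\varepsilon^{-k'}w_-^s$ a.e.
- In case (b), take $w_1=w_0-\delta^{1/s}$. Use the ramp (4.1) on the fibers $l\in B_1$, and keep the other conditional laws. The cost is $\delta/4$. Under the limit marginal, $f_{\rho,\tau}=0$ a.e.

By (V1)–(V3), $Q\in\mathcal P_{\omega'}$. In both cases $z_1,\dots,z_T$ have the same law under $P$ and $Q$.

*The estimator cannot separate $B_1$ from $B_2$.* Take a uniformly random bijection

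$$\pi:\{1,2,3\}\times\{1,\dots,N\}\to\{1,\dots,3N\},$$

and let $B_v$ be the image of $\{v\}\times\{1,\dots,N\}$. The sample can be generated as follows. Draw block numbers $v_1,\dots,v_T$ with the three masses above. The number $v_t$ determines the second coordinate of $x_t$ and the law of $y_t$. Draw independent uniform slots $i_0,\dots,i_T\in\{1,\dots,N\}$, and let $l_t=\pi(v_t,i_t)$ be the first coordinate of $x_t$. For a fixed $v\in\{1,2\}$, let $l_0=\pi(v,i_0)$. Given $\pi$, this is a uniform point of $B_v$, independent of the sample.

The event $H$ that all slots are distinct has probability at least $1-\binom{T+1}2/N\ge\frac12$. Given $H$, the tuple $(l_0,\dots,l_T)$ is uniform among tuples with distinct entries, independently of the block numbers and the responses. Therefore

$$u=\mathbb P\{\hat f_T(l_0,w_0)>\tfrac12\mid H\}$$

is the same for $v=1$ and $v=2$.

If $u\le\frac12$, take $v=1$. Under $P$, the prediction at $(l_0,w_0)$ is wrong with probability at least $\frac14$. By (P1), the risk under $P$, averaged over $\pi$, is at least $\frac m4\cdot\frac{c_0h}8\cdot\frac14=\frac{c_0\varepsilon}{128}$.

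If $u>\frac12$, take $v=2$. Under $Q$, the prediction is wrong with probability at least $\frac14$. The averaged risk under $Q$ is then at least $\frac M4\cdot\frac{c_0}8\cdot\frac14=\frac{c_0M}{128}$. ∎

**Proposition 4.3** On $(\mathcal X_*,K_*)$, every estimator satisfies $W_T(\omega)\ge\frac{c_0}{128}T^{-\theta^*}$.

**Proof** We treat the three terms in (2.3). The last two matter only when $b<\infty$, and then we put $\delta=T^{-b}$.

*The term $\gamma/(1+\gamma)$.* Let $\varepsilon=T^{-1/(2+2k)}$ and $N=\lceil\varepsilon^{-2k}\rceil$, so that $T\varepsilon^2\le N\le2\varepsilon^{-2k}$. Sample i.i.d. uniformly from the points $(l,0)$ with $l\le N$. For $q\in\{0,1\}^N$, use the law $\mu_{q_l,\varepsilon}$ on fiber $l\le N$ and $\mu_{0,1}$ elsewhere. By (V2) and (V3), these problems belong to $\mathcal P_\omega$.

By (P3), two sample laws whose vectors $q$ differ in one coordinate have Kullback–Leibler divergence at most $T\varepsilon^2/(8N)\le\frac18$. By Pinsker's inequality, their total variation distance is at most $\frac14$. So for uniformly random $q$, each prediction $\hat f_T(l,0)$ is wrong with probability at least $\frac38$. Hence $W_T(\omega)\ge3c_0\varepsilon/64$.

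*The term $2b\gamma/(1+\gamma)$.* Apply Proposition 4.2 with $\omega'=\omega$ and $\varepsilon=\delta^{1/(1+k)}$. Both alternatives read $W_T(\omega)\ge c_0\varepsilon/128$.

*The term $\nu b$.* Let the first $T$ inputs equal $(1,0)$, and let the limit marginal be the point mass at $(1,\delta^{1/s})$. Put $h=\delta^\nu$. On every fiber use either the constant law $\mu_{1,h}$ or the ramp (4.1) with $w_0=0$. By (V1)–(V3), both problems belong to $\mathcal P_\omega$.

Their samples have the same law, but their quantiles at the limit point are $1$ and $0$. For one of them, the prediction is wrong with probability at least $\frac12$. Hence $W_T(\omega)\ge c_0\delta^\nu/16$. ∎

**Proof of Theorem 2.5(b)** Proposition 4.3 gives the last assertion, and with it (C1).

Suppose that (C2) fails, so that $\theta_i>\theta_j^*$ and $\theta_j+k_i\theta_i>b_j$ for some $i,j$. Choose $e\in(\theta_j^*,\theta_i)$ with $\theta_j+k_ie>b_j$. Since $\theta_j\le\theta_j^*<e$, we have

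$$b_j<(1+k_i)e<(1+k_i)\theta_i\le\tfrac12.$$

In particular $\theta_j^*=\min\{b_j/(1+k_j),\nu_jb_j\}<e$. So $\varepsilon=T^{-e}$ satisfies the hypotheses of Proposition 4.2 with $\omega=\omega_i$ and $\omega'=\omega_j$.

Since $e<\theta_i$, the first alternative fails for large $T$. Therefore

$$W_T(\omega_j)\ge\frac{c_0}{128}\,T^{-\max\{0,\ b_j-k_ie\}}$$

for large $T$. But $\theta_j>\max\{0,b_j-k_ie\}$, which contradicts $W_T(\omega_j)\le T^{-\theta_j+o(1)}$. ∎

**Proof of Corollary 2.6** (i) Give each of these types the target $\theta^*$. If $\theta^*_i>\theta^*_j$, then

$$\theta_j^*+k_i\theta_i^*<(1+k_i)\theta_i^*\le\bar b\le b_j.$$

So the list is compatible, and Theorem 2.5(a) applies.

(ii) The targets $\theta_b=\min\{\theta,b-k\theta\}$ satisfy $\theta_b+k\theta_{b'}\le b$ for all $b,b'$. This gives (C2). The case $b'=b$, together with $\theta\le\gamma/(1+\gamma)$, gives (C1).

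(iii) If $b<(1+k)\theta$, then $\theta^*=b/(1+k)<\theta$. So (C2) bounds any attainable positive exponent by $b-k\theta<\theta^*$. If $b<k\theta$, choose $e<\theta$ with $b<ke$. Apply Proposition 4.2(a) to $\omega=(\gamma,\infty,1)$, $\omega'=(\gamma,b,1)$ and $\varepsilon=T^{-e}$. The first alternative fails for large $T$, and the second reads $W_T(\omega')\ge c_0/128$. ∎

## References

[1] Jiang M Q. Online quantile regression with varying thresholds and non-identical sampling distributions. J. of Math. (PRC), 2021, 41(4): 316–328.

[2] Koenker R, Bassett G. Regression quantiles. Econometrica, 1978, 46(1): 33–50.

[3] Steinwart I, Christmann A. Estimating conditional quantiles with the help of the pinball loss. Bernoulli, 2011, 17(1): 211–225.

[4] Hu T, Xiang D H, Zhou D X. Online learning for quantile regression and support vector regression. Journal of Statistical Planning and Inference, 2012, 142(12): 3107–3122.

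[5] Lin J, Zhou D X. Online learning algorithms can converge comparably fast as batch learning. IEEE Transactions on Neural Networks and Learning Systems, 2018, 29(6): 2367–2378.

[6] Orabona F. Simultaneous model selection and optimization through parameter-free stochastic learning. Advances in Neural Information Processing Systems, 2014.

[7] Shen Y, Xia D, Zhou W X. Online quantile regression. arXiv:2402.04602.

[8] Zhan H. Online quantile regression for nonparametric additive models. arXiv:2604.08969.

[9] Smale S, Zhou D X. Online learning with Markov sampling. Analysis and Applications, 2009, 7(1): 87–113.

[10] Hu T, Zhou D X. Online learning with samples drawn from non-identical distributions. Journal of Machine Learning Research, 2009, 10: 2873–2898.

[11] Mohri M, Muñoz Medina A. New analysis and algorithm for learning with drifting distributions. Algorithmic Learning Theory, 2012.

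[12] Kpotufe S, Martinet G. Marginal singularity, and the benefits of labels in covariate-shift. arXiv:1803.01833.

[13] Chao P, Dobriban E. Minimax statistical estimation under Wasserstein contamination. arXiv:2308.01853.

[14] Zinkevich M. Online convex programming and generalized infinitesimal gradient ascent. International Conference on Machine Learning, 2003.

[15] Cesa-Bianchi N, Conconi A, Gentile C. On the generalization ability of on-line learning algorithms. IEEE Transactions on Information Theory, 2004, 50(9): 2050–2057.

[16] Lepskii O V. On a problem of adaptive estimation in Gaussian white noise. Theory of Probability and Its Applications, 1991, 35(3): 454–466.

[17] Shamir O, Zhang T. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. International Conference on Machine Learning, 2013.

[18] Brown L D, Low M G. A constrained risk inequality with applications to nonparametric functional estimation. Annals of Statistics, 1996, 24(6): 2524–2535.

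[19] Ben-David S, Urner R. On the hardness of domain adaptation and the utility of unlabeled target samples. Algorithmic Learning Theory, 2012.

[20] Tsipras D, Santurkar S, Engstrom L, Turner A, Madry A. Robustness may be at odds with accuracy. International Conference on Learning Representations, 2019.
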